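# One Attention Head Suffices: A Short Proof of Privacy Leakage in Federated Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Large Language Model (LLM) is tuned by Federated Learning (FL), a dishonest server can choose weights whose gradients reveal whether a client holds a given record. Vu, Nguyen, Jeter and Thai (2024) gave a lower bound on the advantage of such a server when the trainable layer is self-attention. Their proof uses four heads and the fixed-point theory of modern Hopfield networks.

We give a self-contained proof with one scalar head. The head projects each token onto the target and compares a softmax average of the projections with a threshold. Its analysis needs only $ye^y\ge -1$, Cauchy–Schwarz and Jensen's inequality. The proof also gives a larger advantage under weaker assumptions, and it lowers the running time from cubic to linear in the token dimension.

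## 1 INTRODUCTION

FL lets clients tune an LLM while keeping their texts local. The server, however, chooses the weights at which the clients compute gradients. In an active membership inference (AMI) attack, it uses this choice to learn whether a target record belongs to a client's data.

Vu et al. (2024) state two theorems about this threat. The first concerns fully connected (FC) layers and follows from the identity $|a|=\mathrm{ReLU}(a)+\mathrm{ReLU}(-a)$. Their main technical result, Theorem 2, asserts that some efficient adversary achieves an explicit advantage through a self-attention layer. To prove it, they make one head reproduce all tokens, make a second reproduce all tokens except the target, and compare the two in both signs using two more heads. The construction needs a QR factorization and pseudo-inverses. The analysis needs a retrieval estimate derived from four results of Ramsauer et al. (2021).

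Our starting point is that no token has to be reproduced. The bound of Vu et al. already pays for the event that, when the target is absent, all tokens have a small projection onto it. On that event, every weighted average of the projections is small, whatever the attention weights are. When the target is present, its own projection is large, and a sharp softmax detects it. Our contributions are the following:

- We construct a single-head adversary with no false negatives and bound its advantage for an arbitrary token distribution (Lemma 1).
- We deduce Theorem 2 of Vu et al. in full, without its lower bound on the parameter $\beta$ and with linear running time (Lemma 2 and Theorem 1).

**Organization.** Sect. 2 reviews earlier work and fixes notation. Sect. 3 recalls the threat model. Sect. 4 gives the attack and its guarantees, and Sect. 5 concludes. The entire proof is in Appx. A.

## 2 BACKGROUND, RELATED WORKS, AND NOTATIONS

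**Dishonest servers in FL.** Nasr et al. (2019) studied active membership inference over several rounds. Pichler et al. (2022) and Nguyen et al. (2023) gave one-round attacks. The attack of Pichler et al. uses the same $L_1$-distance test as the FC theorem of Vu et al.

**Related works.** The closest work is Vu et al. (2024), from which we take the game, the layer and the bound to be proved. Nguyen et al. (2025) extend that bound to locally differentially private data, using the same attack and the same Hopfield retrieval theorem. We know of no other proof. Deng et al. (2026) study a different, passive test based on the span of the gradients.

Both parts of our construction have precedents. Thresholding a linear measurement before a ReLU is used by Fowl et al. (2022). Related traps appear in Boenisch et al. (2023) and, for transformers, in Fowl et al. (2023) and Feng and Tramèr (2024). In work on expressivity, Kajitsuka and Sato (2024) use rank-one heads to reduce attention to the Boltzmann operator $\sum_j y_je^{y_j}/\sum_j e^{y_j}$. This operator is a standard soft maximum (Asadi and Littman, 2017). Our contribution is to show that these two ideas suffice for the theorem. No result from these papers is used in the proof.

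**Notations.** A record is a matrix $X=[x_1,\dots,x_l]\in\mathbb R^{d\times l}$ with $l\ge2$, and its columns are *tokens*. Vu et al. write $d_X$ and $l_X$ for $d$ and $l$. The client's data $D$ has $n$ records, $\mathcal D$ is the token distribution, and $\|\cdot\|$ is the Euclidean norm. A self-attention layer with $H$ heads computes

$$
Z^h=W_V^hX\,\mathrm{softmax}\Big(\tfrac{1}{\sqrt{d_{\rm attn}}}X^\top W_K^{h\top}W_Q^hX\Big),\qquad
Y=\mathrm{ReLU}\Big(\sum_{h=1}^H W_O^hZ^h+b_O1^\top\Big),\tag{1}
$$

where the softmax acts on columns.

Let $\pi_v$ be the orthogonal projection onto the span of $v$. For independent $x,v\sim\mathcal D$, put

$$
P_{\rm proj}(\delta)=\Pr\big[\|\pi_vx\|\le\delta\big],\qquad
P_{\rm box}(r)=\Pr\big[\|x-\mathbb Ex\|_\infty\le r\big].
$$

## 3 THE THREAT MODEL

### 3.1 AMI Security Games

The game $\mathsf{Exp}^{\rm AMI}$ draws the data $D$ and a uniform bit $b$. If $b=1$, the target $T$ is a uniformly chosen record of $D$. If $b=0$, it is a fresh record, redrawn until it lies outside $D$. The adversary $\mathcal A$ selects a model, or reads it from the protocol, and sets the weights using $T$. It then receives the gradient of the loss $\mathcal L$ on $D$ and outputs a bit $b'$. Its advantage is

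$$
\mathbf{Adv}^{\rm AMI}(\mathcal A)=\Pr[b'=1\mid b=1]+\Pr[b'=0\mid b=0]-1 .
$$

### 3.2 AMI Security Games for Self-Attention

The first trainable layer has the form (1), and records are identified with their embeddings at its input. We keep two conventions of Vu et al.

**Sampling.** We say $D$ has *i.i.d. tokens* if its $nl$ tokens, and those of each fresh record, are independent draws from $\mathcal D$. As in their proof, this assumption disregards the removal of duplicate records from $D$. Duplicates have probability zero when $\mathcal D$ has no atoms.

**Gradients.** The gradient of $W_O$ is non-zero exactly when the output is activated somewhere on $D$. Vu et al. adopt this at the start of their Sect. 4 and use it in their Appx. B.1. For the scalar head below, with outputs $z_i$, the gradient is

$$
\frac{\partial\mathcal L}{\partial W_O}=\sum_{X\in D}\ \sum_{i:\,Y_i>0}z_i\,\frac{\partial\mathcal L}{\partial Y_i},
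$$

and every $z_i$ in this sum is positive. The convention therefore only excludes vanishing or exactly cancelling derivatives from later layers. It holds, for example, whenever those derivatives have a common strict sign.

## 4 ACTIVE MEMBERSHIP INFERENCE ATTACK

The adversary $\mathcal A_\delta$ has one hyper-parameter, a threshold $\delta>0$. Let $v$ be the token of $T$ at any fixed position. If $\|v\|\le\delta$, the adversary sends zero weights and answers $1$. Otherwise it proceeds as follows.

*Initialization:* Use one head whose queries, keys, values and outputs are scalars.

*Attack:* Put $u=v/\|v\|$ and $t=l/(\|v\|-\delta)$, and set

$$
W_K=W_V=u^\top,\qquad W_Q=\frac{t}{\|v\|}\,u^\top,\qquad W_O=1,\qquad b_O=-\delta.\tag{2}
$$

*Guessing:* Answer $1$ if the gradient of $W_O$ is non-zero, and $0$ otherwise.

**Attack strategy.** Each output of the head is a weighted average of the projections $u^\top x_j$.

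Case 1: If all projections are at most $\delta$, so is every average, and the ReLU stays off.

Case 2: If $v$ is a token of $X$, one projection equals $\|v\|>\delta$. The choice of $t$ makes the average at that position exceed $\delta$, regardless of the other tokens.

**Attack advantage.** These two cases give the following bound.

**Lemma 1.** *If $D$ has i.i.d. tokens, then for every $\delta>0$ the advantage of $\mathcal A_\delta$ is non-negative and*

$$
\mathbf{Adv}^{\rm AMI}(\mathcal A_\delta)\ \ge\ P_{\rm proj}(\delta)^{nl}-\Pr_{x\sim\mathcal D}\big[\|x\|\le\delta\big].\tag{3}
$$

*(Proof in Appx. A.1)*

The bound of Vu et al. is expressed through the following notion.

**Definition 1** (Separation; Ramsauer et al., 2021). A record is *$\Delta$-separated* if $x_i^\top(x_i-x_j)\ge\Delta$ for all $i\ne j$. The data $D$ is $\Delta$-separated if each of its records is.

Separation matters to us only because it excludes short tokens, which removes the last term of (3). Below, $\Delta,M>0$ are fixed constants available to the adversary, as they are when Vu et al. set their threshold.

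**Lemma 2.** *Let $D$ have i.i.d. tokens of norm at most $M$. Suppose that $D$ is $\Delta$-separated, or only that every token has norm at least $\Delta/(2M)$. For any $\beta>0$, put*

$$
\delta=\frac1{\beta lM},\qquad p=P_{\rm proj}(\delta),\qquad \bar\Delta=2M(l-1)e^{2/l-\beta\Delta}.
$$

*Then*

$$
\mathbf{Adv}^{\rm AMI}(\mathcal A_\delta)\ \ge\ p+p^{2nl}-P_{\rm box}(3\bar\Delta)-1.\tag{4}
$$

*If $\beta\Delta>2/l$, which holds whenever the right side of (4) is positive, then $\mathbf{Adv}^{\rm AMI}(\mathcal A_\delta)\ge p^{nl}$. (Proof in Appx. A.2)*

Inequality (4) is exactly the bound of Vu et al. They state it for $\Delta$-separated data with i.i.d. tokens, under the further condition

$$
\Delta\ge \frac{2}{\beta l}+\frac1\beta\log\big(2(l-1)l\beta M^2\big),
$$

which we do not need.

**Remark 1. Separation and independence.** Two i.i.d. tokens are arbitrarily close with positive probability, so separation cannot literally hold almost surely for i.i.d. tokens. Vu et al. use separation in their deterministic estimates and independence in their probability estimates. Our proof does not exploit this tension. The weaker norm hypothesis of Lemma 2 is compatible with independence, and it holds for one-hot and spherical data with $M=1$ and $\Delta\le2$.

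One can also require the hypotheses only with high probability, as is natural for Gaussian data. Suppose $\beta\Delta>2/l$, and a record is $\Delta$-separated with norms at most $M$ with probability at least $1-\eta$. Then (3) and inequality (5) below give an advantage of at least $p^{nl}-\eta$. Appx. B treats the opposite choice, where separation is certain and the tokens of a record may be dependent.

**Remark 2. Prescribed layers.** If the protocol fixes a larger layer, place (2) in the first coordinates of the first head, multiply $W_Q$ by $\sqrt{d_{\rm attn}}$, and set all other parameters to zero. The first output row is then the same as above. For the four-head layer of Vu et al., writing all the entries takes $\mathcal O(d^2)$ time.

**Remark 3. The four-head attack.** Theorem 2 of Vu et al. is an existence statement, and we prove it with a different adversary. We make no claim about their particular weights. Changing the adversary also avoids two approximate steps in their analysis: replacing the mean of a record by the mean of $\mathcal D$, and treating the direction omitted by a randomly initialized head as if it were drawn from $\mathcal D$.

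Computing (2) takes one norm and two rescalings of a vector, and the guess reads one number. Together with Lemma 2, this gives the theorem.

**Theorem 1.** *Under the hypotheses of Lemma 2, the game $\mathsf{Exp}^{\rm AMI}$ admits a deterministic adversary that uses a single self-attention head, runs in time $\mathcal O(d)$, and has an advantage satisfying (4). In particular, Theorem 2 of Vu et al. (2024), which asserts (4) for some self-attention adversary running in time $\mathcal O(d^3)$, holds.*

## 5 CONCLUSION

The known AMI guarantee for self-attention follows from the fact that one head can compare a soft maximum of projections with a threshold. The proof needs no memorization, matrix factorization, comparison between heads or fixed-point theorem. Our results concern unprotected data and exact gradients. The behavior of this attack under differential privacy and on real embeddings remains to be studied.

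# APPENDIX

Appx. A proves Lemmas 1 and 2. Appx. B gives an extension that Theorem 1 does not use.

## A Vulnerability of FL to a Single Attention Head

### A.1 Proof of Lemma 1 on the Advantage of $\mathcal A_\delta$

Suppose first that $\|v\|>\delta$. Fix a record $X$ and write $s_j=u^\top x_j$. By (1) and (2),

$$
Y_i=\mathrm{ReLU}(z_i-\delta),\qquad
z_i=\frac{\sum_j s_j\,e^{t s_js_i/\|v\|}}{\sum_j e^{t s_js_i/\|v\|}}.
$$

**Case 1.** If $s_j\le\delta$ for all $j$, then $z_i\le\delta$ for all $i$, so $Y=0$.

**Case 2.** If $x_i=v$, then $s_i=\|v\|$. Put $y_j=t(s_j-\delta)$, so that $y_i=l$. Since $ye^y\ge-1$ for all real $y$,

$$
t(z_i-\delta)=\frac{\sum_j y_je^{y_j}}{\sum_j e^{y_j}}\ \ge\ \frac{le^l-(l-1)}{\sum_je^{y_j}}\ >\ 0 .
$$

Hence $Y_i>0$.

By Case 2 and the rule for $\|v\|\le\delta$, the adversary answers $1$ whenever $T\in D$. Its advantage is therefore $\Pr[b'=0\mid b=0]\ge0$. For each fixed $D$, redrawing a target that lies in $D$ discards only outcomes with $b'=1$. So it suffices to bound $\Pr[b'=0]$ from below when $T$ is independent of $D$.

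Let $q(v)=\Pr_{x\sim\mathcal D}[\|\pi_vx\|\le\delta]$, so that $\mathbb E\,q(v)=P_{\rm proj}(\delta)$. Given $v$ with $\|v\|>\delta$, Case 1 applies to all records with probability at least $q(v)^{nl}$. By Jensen's inequality,

$$
\Pr[b'=0]\ \ge\ \mathbb E\big[q(v)^{nl}\big]-\Pr[\|v\|\le\delta]\ \ge\ P_{\rm proj}(\delta)^{nl}-\Pr[\|v\|\le\delta].\qquad\blacksquare
$$

### A.2 Proof of Lemma 2 on the Bound of Vu et al.

In a $\Delta$-separated record with norms at most $M$, Cauchy–Schwarz gives, for $j\ne i$,

$$
\Delta\le x_i^\top(x_i-x_j)\le 2M\|x_i\|.\tag{5}
$$

So under either hypothesis every token has norm at least $\Delta/(2M)$.

If $\beta\Delta>2/l$, then $\Delta/(2M)>\delta$. Lemma 1 gives an advantage of at least $p^{nl}\ge p^{2nl}$. This implies (4), because $p\le1$ and $P_{\rm box}\ge0$.

If $\beta\Delta\le2/l$, then $\bar\Delta\ge2M\ge\|x-\mathbb Ex\|_\infty$ almost surely, so $P_{\rm box}(3\bar\Delta)=1$. The right side of (4) is then at most $0$, while the advantage is non-negative by Lemma 1. $\blacksquare$

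## B Separated Records with Dependent Tokens

This appendix covers, for example, one-hot or spherical records conditioned on being separated.

**Lemma 3.** *Let the records be i.i.d. and almost surely $\Delta$-separated. Let each token have marginal distribution $\mathcal D$ and norm at most $M$, with arbitrary dependence inside a record. In the notation of Lemma 2, if $\beta\Delta>2/l$, then*

$$
\mathbf{Adv}^{\rm AMI}(\mathcal A_\delta)\ge\max\{0,\,1-l(1-p)\}^n .
$$

*If $l\le3\cdot4^{n-1}$, then (4) holds for every $\beta>0$.*

*Proof.* When $\beta\Delta\le2/l$, inequality (4) follows as in Appx. A.2. Otherwise (5) gives $\|v\|>\delta$. As in Appx. A.1, take $T$ independent of $D$. Given $v$, a union bound within each record shows that Case 1 applies to all records with probability at least $\max\{0,1-l(1-q(v))\}^n$. This is convex in $q(v)$, so Jensen's inequality gives the first claim.

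For the second claim, put $a=l(1-p)$ and note that $p^{2nl}\le e^{-2na}$. If $a\le3/4$, then $e^{-2a}\le1-a$, by convexity and $e^{-3/2}<1/4$. The advantage is then at least $(1-a)^n\ge p^{2nl}$, which implies (4). If $a>3/4$, then

$$
p^{2nl}<4^{-n}\le\frac{3}{4l}<1-p,
$$

so the right side of (4) is negative. $\blacksquare$
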